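# The Least Favorable Sensing Matrix for Quasi-Orthogonal Matching Pursuit in Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask which sensing matrix allows the pair search of quasi-orthogonal matching pursuit (QOMP) to fit the most noise. For complex Gaussian noise we prove that orthogonal columns do. More generally, if a threshold is assigned to each set of columns, then orthogonal columns minimize the probability that the noise energy in every span stays below its threshold. This extends Šidák's inequality from single columns to all subsets, with no assumption on coherence or conditioning. It gives the exact worst-case false alarm probability of the search over pairs or $k$-tuples. For real noise we show that the comparison fails for every number $n\ge3$ of columns. Nevertheless, the best $k$ columns of any real matrix capture an expected noise energy of at most $k+2k\log(n/k)$.

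## 1 Introduction

We consider the following question. A sensing matrix $\Phi=[\phi_1,\dots,\phi_n]$ with $m$ rows is given, and we observe $b=\Phi x+v$, where $x$ is sparse and $v$ is noise. A greedy algorithm can reduce its residual by fitting $v$ with columns that have nothing to do with $x$. How large can this spurious reduction be, and which matrix makes it largest?

For $S\subseteq[n]=\{1,\dots,n\}$, let $V_S$ be the span of $\{\phi_i:i\in S\}$ and let $P_S$ be the orthogonal projection onto $V_S$. The energy captured by the best $k$ columns is
$$T_k(\Phi,v)=\max_{|S|=k}\|P_Sv\|^2,\qquad 1\le k\le n.$$
The *mutual coherence* $\mu(\Phi)$ is the largest absolute inner product of two distinct normalized columns.

*Real noise* means a standard Gaussian vector $g\in\mathbb R^m$. *Complex noise* means $v=(g+\mathrm ig')/\sqrt2$, where $g'$ is an independent copy of $g$. With complex noise we allow $\Phi$ to be complex, and spans are taken over $\mathbb C$.

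In [9], Lai and Shen proposed to replace the single-column step of orthogonal matching pursuit (OMP) by an exhaustive search over pairs. They also suggested searching over $k$-tuples.

---
**Algorithm 1:** Quasi-Orthogonal Matching Pursuit (QOMP) [9]

**Input:** $\Phi$, $b$, and a number of iterations $L\le n/2$.

**Initialization:** $S_0=\emptyset$, $r_0=b$.

**For** $\ell=1,\dots,L$:

- choose distinct $i,j\notin S_{\ell-1}$ maximizing $\|P_{\{i,j\}}r_{\ell-1}\|$;
- set $S_\ell=S_{\ell-1}\cup\{i,j\}$ and $r_\ell=b-P_{S_\ell}b$.

**Output:** $S_L$ and the least squares solution supported on it.

---

On pure noise, the first iteration lowers the squared residual by $T_2(\Phi,v)$. For OMP the corresponding quantity is $T_1$, and its worst case is classical. In [16], Šidák showed that orthogonal columns make $T_1$ stochastically largest under real noise. The complex version follows from Royen's Gaussian correlation inequality [14].

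Pairs are harder. With orthogonal columns, the pair search just takes the two largest correlations, as noted in [9]. With other matrices it reaches new directions. For example, if $\phi_i=e_0+\varepsilon e_i$, then the planes $V_{\{i,j\}}$ contain the $\binom n2$ vectors $e_i-e_j$, each of which is almost orthogonal to every column. One may therefore expect coherent matrices to fit more noise.

The statistic $T_k$ has been studied in several fields. In [12], Rencher and Pun examined the inflation of $R^2$ in best subset regression by simulation. In [6], Fan, Shao and Zhou approximated the distribution of the maximum spurious correlation for random designs, under conditions on the sparse eigenvalues.

For arbitrary matrices, the bounds known to us pay separately for each of the $\binom nk$ subspaces. This is the method of Foster and George [7] in model selection, and of Akçakaya and Tarokh [1] and Mulayoff and Michaeli [11] in sparse approximation. Royen's inequality and its recent strengthening by Courtade [5] likewise give one factor for each subspace. These bounds do not use the fact that all the subspaces are generated by only $n$ vectors.

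We use this fact through polynomials. The degree of a polynomial along $V_S$ does not depend on the angles between the columns, yet it controls where on the complex sphere the polynomial can be large. Counting polynomials then gives an exact comparison of probabilities.

The closest earlier result is due to Glazyrin, Karasev and Polyanskii [8, Corollary 1.8], who build on Ball [2]. For any $m$ vectors in $\mathbb C^m$, they find one unit vector $z$ with $\|P_Sz\|^2\le|S|/m$ for all $S$, by maximizing the product of the dual coordinates. We use a whole space of monomials in those coordinates. Integrating a kernel bound to estimate a dimension is a standard device in complex geometry (see Berman [3]). The concentration of the kernel of a space of monomials in orthonormal coordinates was studied by Shiffman and Zelditch [15].

The paper is arranged as follows. In §2.1 we prove that orthogonal columns are least favorable under complex noise. In §2.2 we apply this to QOMP and show that incoherent matrices with $m\ll n$ attain the bound asymptotically. In §2.3 we show that the comparison fails under real noise, and we prove the bounds that survive. Section 3 evaluates the resulting threshold, and §4 lists open problems.

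## 2 Theoretical Analysis of the Fitted Noise

Throughout, $Z_1,Z_2,\dots$ are independent exponential variables of mean one. This is the joint law of the $|v_i|^2$ for complex noise. We write $M_{k,n}$ for the sum of the $k$ largest of $Z_1,\dots,Z_n$, and $H_n=\sum_{j\le n}1/j$.

### 2.1 The Comparison in the Complex Setting

Let $u$ be uniform on the unit sphere of $\mathbb C^m$. Then $(|u_1|^2,\dots,|u_m|^2)$ is uniform on the standard simplex.

Let $\mathcal H_N$ be the space of homogeneous complex polynomials of degree $N$ on $\mathbb C^m$. It has dimension $d_N=\binom{N+m-1}{m-1}$, and we give it the inner product
$$\langle f,h\rangle=d_N\,\mathbf E\,f(u)\overline{h(u)}.$$
In any orthonormal coordinates, distinct monomials are orthogonal, and $\mathbf E|u^a|^2=a!/(N!\,d_N)$ for $|a|=N$. Hence the polynomials $\sqrt{N!/a!}\,z^a$ form an orthonormal basis.

For a subspace $W\subseteq\mathcal H_N$ with orthonormal basis $(f_j)$, put
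$$\kappa_W(z)=\sum_j|f_j(z)|^2=\max\{|f(z)|^2:f\in W,\ \|f\|\le1\}.$$
The second expression shows that $\kappa_W$ increases with $W$. The first gives $\kappa_{\mathcal H_N}=1$ on the sphere, and
$$\mathbf E\,\kappa_W(u)=\frac{\dim W}{d_N}.\tag{1}$$

We say that $f$ has *degree at most $D$ along* a subspace $V$ if, for every $z$, the polynomial $w\mapsto f(z+w)$ on $V$ has degree at most $D$. Such polynomials form a linear space.

**Lemma 1.** *Suppose every member of $W\subseteq\mathcal H_N$ has degree at most $D$ along $V$. Let $P_V$ be the orthogonal projection onto $V$. Then for every unit vector $z$,*
$$\kappa_W(z)\le\mathbf P\big(\mathrm{Bin}(N,\|P_Vz\|^2)\le D\big).$$

*Proof.* Choose orthonormal coordinates $z=(z',z'')$ with $z'\in V$ and $z''\in V^\perp$. Write $f\in W$ as $\sum_{a'}(z')^{a'}f_{a'}(z'')$. The hypothesis forces $f_{a'}=0$ when $|a'|>D$. So $W$ lies in the span of the monomials $z^a$, $a=(a',a'')$, with $|a'|\le D$. By monotonicity and the multinomial theorem,
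$$\kappa_W(z)\le\sum_{|a|=N,\ |a'|\le D}\frac{N!}{a!}|z^a|^2=\sum_{j\le \min(D,N)}\binom Nj\|z'\|^{2j}\|z''\|^{2(N-j)}.\qquad\square$$

**Lemma 2.** *For fixed $z$ and $S$, the quantity $\|P_Sz\|^2$ is a lower semicontinuous function of $\Phi$, over $\mathbb R$ or $\mathbb C$.*

*Proof.* Let $\Phi_S$ be the submatrix with columns in $S$. Then
$$\|P_Sz\|^2=\sup_y\big(\|z\|^2-\|z-\Phi_Sy\|^2\big),$$
which is a supremum of continuous functions of $\Phi$. $\square$

We can now prove the main result.

**Theorem 1.** *Let $\Phi\in\mathbb C^{m\times n}$ be arbitrary, and let a threshold $\tau_S\in[0,\infty]$ be given for each $S\subseteq[n]$.*

*(a) If $n\le m$ and the law of $v\in\mathbb C^m$ is unitarily invariant, then*
$$\mathbf P\big(\|P_Sv\|^2\le\tau_S\ \text{for all }S\big)\ \ge\ \mathbf P\Big(\sum_{i\in S}|v_i|^2\le\tau_S\ \text{for all }S\Big).$$

*(b) If $v$ is complex noise, then for all $m$ and $n$,*
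$$\mathbf P\big(\|P_Sv\|^2\le\tau_S\ \text{for all }S\big)\ \ge\ \mathbf P\Big(\sum_{i\in S}Z_i\le\tau_S\ \text{for all }S\Big).$$

*Equality holds in both parts when the columns are nonzero and orthogonal.*

*Proof.* First suppose that the columns are linearly independent and that $v=u$. Extend the columns to a basis $\phi_1,\dots,\phi_m$, and define linear forms $c_1,\dots,c_m$ by $z=\sum_ic_i(z)\phi_i$. Let
$$A_N=\Big\{a\in\mathbb Z_{\ge0}^m:\ |a|=N,\ \ \sum_{i\in S}a_i\le N\tau_S\ \text{for all }S\subseteq[n]\Big\},$$
and let $W_N$ be the span of the polynomials $c^a=\prod_ic_i^{a_i}$ with $a\in A_N$. These are distinct monomials in a coordinate system, so $\dim W_N=|A_N|$.

If $i\notin S$, then $c_i$ vanishes on $V_S$. Thus $c^a$ has degree at most $\sum_{i\in S}a_i$ along $V_S$. Consequently every member of $W_N$ has degree at most $N\tau_S$ along $V_S$, for every $S$. By (1) and Lemma 1,
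$$\frac{|A_N|}{d_N}\le\mathbf E\,F_N(u),\qquad F_N(z)=\min_S\mathbf P\big(\mathrm{Bin}(N,\|P_Sz\|^2)\le N\tau_S\big).\tag{2}$$

Now let $N\to\infty$. If $\|P_Sz\|^2>\tau_S$ for some $S$, then $F_N(z)\to0$ by the law of large numbers. Since $F_N\le1$, dominated convergence gives
$$\limsup_N\mathbf E\,F_N(u)\le\mathbf P\big(\|P_Su\|^2\le\tau_S\ \text{for all }S\big).$$
On the other hand, the uniform measure on the $d_N$ points $a/N$ with $|a|=N$ converges weakly to the uniform measure on the simplex. Therefore
$$\liminf_N\frac{|A_N|}{d_N}\ge\mathbf P\Big(\sum_{i\in S}|u_i|^2<\tau_S\ \text{for all }S\Big).$$
Apply these two estimates and (2) to the thresholds $\tau_S+\varepsilon$, and let $\varepsilon\downarrow0$. This proves (a) for independent columns and $v=u$.

Next let $\Phi$ be arbitrary with $n\le m$. Choose matrices $\Phi^{(j)}\to\Phi$ with independent columns. By Lemma 2, a point that violates one of the constraints for $\Phi$ also violates it for $\Phi^{(j)}$ when $j$ is large. By Fatou's lemma, the probability for $\Phi$ is at least the upper limit of the probabilities for $\Phi^{(j)}$. So (a) holds for $v=u$.

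A unitarily invariant vector has the law of $Ru$, where $R\ge0$ is independent of $u$. Conditioning on $R$ completes the proof of (a).

For $n\le m$, part (b) is a special case of (a). For $n>m$, append $n-m$ zero rows to $\Phi$ and $n-m$ independent noise coordinates to $v$. This changes none of the numbers $\|P_Sv\|$, and (a) applies. The equality statement follows from unitary invariance. $\square$

**Remark 1.** If only singletons have finite thresholds, part (b) is the complex Šidák inequality. If $n=m$ and $\tau_S=|S|/m+\varepsilon$, then the right side of (a) is positive for $v=u$, and compactness gives the vector of [8]. Part (a) with $v=u$ also covers the ratios $\|P_Sv\|^2/\|v\|^2$, which do not require knowledge of the noise level.

### 2.2 The Noise Fitted by Algorithm 1

The next bound holds for all index sets at once. It therefore applies to the data-dependent sets chosen by QOMP, or by any other algorithm.

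**Theorem 2.** *Let $b=\Phi x+v$, where $v$ is complex noise and the fixed vector $x$ has support $\Omega$ of size $s<n$. Let $\tau_0=0$ and $\tau_1,\dots,\tau_{n-s}\in[0,\infty]$. Then the event*
$$\|b-P_Sb\|^2\ \ge\ \|b-P_\Omega b\|^2-\tau_{|S\setminus\Omega|}\quad\text{for all }S\subseteq[n]\tag{3}$$
*has probability at least $\mathbf P(M_{j,n-s}\le\tau_j\text{ for }1\le j\le n-s)$. In particular:*

*(a) For every $k$ and $\tau\ge0$,*
$$\mathbf P\big(T_k(\Phi,v)>\tau\big)\le\mathbf P(M_{k,n}>\tau),\qquad \mathbf E\,T_k(\Phi,v)\le k(1+H_n-H_k).$$

*(b) If Algorithm 1 is run on $b=v$, then for all $t_1,\dots,t_L\ge0$,*
$$\mathbf P\big(\|v\|^2-\|r_\ell\|^2\le t_\ell\text{ for all }\ell\big)\ge\mathbf P\big(M_{2\ell,n}\le t_\ell\text{ for all }\ell\big).$$

*(c) For $\beta>0$, the probability that some superset of $\Omega$ has a smaller value of $\|b-P_Sb\|^2+\beta|S|$ than $\Omega$ is at most $1-(1-e^{-\beta})^{n-s}$.*

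*All these bounds are attained by nonzero orthogonal columns.*

*Proof.* For $U\subseteq[n]\setminus\Omega$, the operator $P_{U\cup\Omega}-P_\Omega$ is the orthogonal projection $\bar P_U$ onto the span of the vectors $(I-P_\Omega)\phi_i$, $i\in U$. It annihilates $\Phi x$. Hence
$$\|b-P_Sb\|^2\ge\|b-P_{S\cup\Omega}b\|^2=\|b-P_\Omega b\|^2-\|\bar P_{S\setminus\Omega}v\|^2,$$
with equality when $S\supseteq\Omega$. So (3) is the event that $\|\bar P_Uv\|^2\le\tau_{|U|}$ for all $U$. Theorem 1(b), applied to the $n-s$ projected columns, gives the stated probability.

For (a), take $x=0$, $\tau_k=\tau$, and $\tau_j=\infty$ for all other $j\ge1$. By Rényi's representation [13], the $j$-th largest of $Z_1,\dots,Z_n$ has mean $\sum_{l=j}^n1/l$. Summing over $j\le k$ gives $\mathbf EM_{k,n}=k(1+H_n-H_k)$.

For (b), use $|S_\ell|=2\ell$ and $\tau_{2\ell}=t_\ell$. For (c), take $\tau_j=\beta j$. The inequalities $M_{j,n-s}\le\beta j$ all hold exactly when $\max_{i\le n-s}Z_i\le\beta$.

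For orthogonal columns, Theorem 1 is an equality and $S_\ell$ consists of the $2\ell$ largest normalized correlations. This gives the last assertion. $\square$

Thus, under complex noise, the penalty that Šidák's inequality prescribes for single columns already protects against pairs, triples and all larger sets together.

Orthogonal columns require $m\ge n$. We show next that (a) remains asymptotically exact in the compressive regime. Put $\Gamma_j=Z_1+\dots+Z_j$.

**Theorem 3.** *Fix $k$. Let $\Phi_n$ have $n$ nonzero columns, suppose that $\mu(\Phi_n)\log n\to0$, and let $v$ be complex noise. Then both $T_k(\Phi_n,v)-k\log n$ and $M_{k,n}-k\log n$ converge in distribution to $-\log(\Gamma_1\cdots\Gamma_k)$.*

*Proof.* We use the standard Poisson approximation for weakly correlated extremes. Normalize the columns, and put $y_i=\phi_i^*v$ and $\mu=\mu(\Phi_n)$.

Fix $j$ and bounded intervals $I_1,\dots,I_j$. For distinct indices $i_1,\dots,i_j$, the covariance matrix of $(y_{i_1},\dots,y_{i_j})$ has its eigenvalues in $[1-j\mu,1+j\mu]$. On the region where $|y_{i_l}|^2-\log n\in I_l$ for all $l$, the joint density is therefore $\exp(O(\mu\log n))$ times the density of independent coordinates. So, uniformly in the indices,
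$$n^j\,\mathbf P\big(|y_{i_l}|^2-\log n\in I_l\text{ for all }l\big)\longrightarrow\prod_{l=1}^j\int_{I_l}e^{-t}\,dt.$$

By the method of factorial moments, the points $|y_i|^2-\log n$ converge to a Poisson process of intensity $e^{-t}dt$. The expected number of points above $t$ is at most $e^{-t}$ for every $n$. Hence the $k$ largest points converge jointly to those of the limit process, which are $-\log\Gamma_1,\dots,-\log\Gamma_k$.

Finally, uniformly over $|S|=k$,
$$\|P_Sv\|^2=y_S^*(\Phi_S^*\Phi_S)^{-1}y_S=(1+O(\mu))\|y_S\|^2.$$
Since $\max_{|S|=k}\|y_S\|^2$ is of order $\log n$ in probability, this correction is negligible. The statement about $M_{k,n}$ is the case $\mu=0$. $\square$

**Remark 2.** A Gaussian sensing matrix has $\mu=O(\sqrt{(\log n)/m})$ with high probability, so Theorem 3 applies once $m/\log^3n\to\infty$. For comparison, the union bound at $\tau=k\log n+t$ is
$$\binom nk\mathbf P(\Gamma_k>\tau)\sim\frac{(k\log n)^{k-1}e^{-t}}{k!\,(k-1)!}.$$
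By Theorems 2 and 3, it exceeds the true worst case by a factor of order $(\log n)^{k-1}$.

### 2.3 The Real Setting

Let $\gamma$ denote the standard normal density. We need the following fact about intervals. The product of width and Gaussian perimeter that appears in it is the quantity used by Latała and Oleszkiewicz [10] for symmetric convex sets.

**Lemma 3.** *Suppose that $y<x$ and that $[y,x]$ has the same standard Gaussian measure as $[-a,a]$. Then*
$$(x-y)\big(\gamma(x)+\gamma(y)\big)\ge4a\gamma(a),$$
*with equality only if $y=-x$.*

*Proof.* See Appendix A. $\square$

For $0\le\rho<1$, let $\Phi_\rho$ have $n$ real unit columns whose pairwise inner products all equal $\rho$. The columns of $\Phi_0$ are orthonormal.

**Theorem 4.** *Let $g$ be real noise. The limit*
$$\Delta_n=\lim_{\rho\uparrow1}\mathbf E\,T_2(\Phi_\rho,g)-\mathbf E\,T_2(\Phi_0,g)$$
*exists and is positive for every $n\ge3$. Moreover,*
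$$\liminf_{n\to\infty}\Delta_n\ge3-4\log2>0.22.$$
*In particular, under real noise, orthogonal columns do not make $T_2$ stochastically largest for any $n\ge3$.*

*Proof.* The law of $T_2$ depends only on the Gram matrix, so we may take $\phi_i=\sqrt\rho\,e_0+\sqrt{1-\rho}\,e_i$ in $\mathbb R^{n+1}$. The vectors $\phi_i-\phi_j$ and $\phi_i+\phi_j$ are orthogonal, which gives
$$\|P_{\{i,j\}}g\|^2=\frac{(g_i-g_j)^2}2+\frac{\big(2\sqrt\rho\,g_0+\sqrt{1-\rho}\,(g_i+g_j)\big)^2}{2+2\rho}.$$
Let $X$ and $Y$ be the largest and smallest of $g_1,\dots,g_n$. Since $T_2\le\|g\|^2$, dominated convergence yields
$$\lim_{\rho\uparrow1}\mathbf E\,T_2(\Phi_\rho,g)=1+\tfrac12\mathbf E(X-Y)^2=1+\mathbf E\,X(X-Y).$$
The last step uses the symmetry $(X,Y)\mapsto(-Y,-X)$.

We first compute this expectation. Put $F=\int_y^x\gamma$ and $C_n=n(n-1)(n-2)/2$. The density of $(X,Y)$ is $n(n-1)\gamma(x)\gamma(y)F^{n-2}$ on $y<x$. Use $x\gamma(x)=-\gamma'(x)$ and integrate by parts in $x$. The boundary terms vanish, so
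$$\mathbf E\,X(X-Y)=1+2C_n\iint_{y<x}(x-y)\gamma(x)^2\gamma(y)F^{n-3}\,dx\,dy.$$
By symmetry, one factor $2\gamma(x)$ may be replaced by $\gamma(x)+\gamma(y)$.

Introduce $(p,\xi)\in(0,1)^2$ by
$$\mathbf P(g_1>x)=\xi p,\qquad \mathbf P(g_1<y)=(1-\xi)p.$$
Then $F=1-p$ and $\gamma(x)\gamma(y)\,dx\,dy=p\,d\xi\,dp$. Hence
$$\lim_{\rho\uparrow1}\mathbf E\,T_2(\Phi_\rho,g)=2+C_n\int_0^1\!\!\int_0^1(x-y)\big(\gamma(x)+\gamma(y)\big)\,p(1-p)^{n-3}\,d\xi\,dp.\tag{4}$$

We next treat orthogonal columns. Here $\mathbf E\,T_2(\Phi_0,g)=n\,\mathbf E[g_1^2;\,|g_1|>A]$, where $A$ is the second largest of $|g_2|,\dots,|g_n|$. Define $a=a(p)$ by $\mathbf P(|g_1|>a)=p$, so that
$$\mathbf E[g_1^2;\,|g_1|>a]=p+2a\gamma(a).$$
The value of $p$ corresponding to $A$ is the second smallest of $n-1$ independent uniform variables. It has density $(n-1)(n-2)p(1-p)^{n-3}$ and mean $2/n$. Therefore
$$\mathbf E\,T_2(\Phi_0,g)=2+C_n\int_0^14a\gamma(a)\,p(1-p)^{n-3}\,dp.\tag{5}$$

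Subtracting (5) from (4), we obtain
$$\Delta_n=\int_0^1\Big(\int_0^1J(p,\xi)\,d\xi\Big)\,C_np^2(1-p)^{n-3}\,dp,\tag{6}$$
where
$$J(p,\xi)=\frac{(x-y)(\gamma(x)+\gamma(y))-4a\gamma(a)}p.$$
Both $[y,x]$ and $[-a,a]$ have measure $1-p$. By Lemma 3, $J>0$ unless $\xi=1/2$. So $\Delta_n>0$.

It remains to bound the lower limit. Fix $\xi$ and let $p\to0$. If $t=\mathbf P(g_1>x)$, then Mills' expansion gives $\gamma(x)/t=x+1/x+O(x^{-3})$, and hence $dx/d\log t=-(1+o(1))/x$. Put $l_1=\log(2\xi)$ and $l_2=\log(2-2\xi)$. We get
$$x=a-\frac{l_1+o(1)}a,\qquad -y=a-\frac{l_2+o(1)}a,$$
$$\frac{\gamma(x)+\gamma(y)}p=a+\frac{1-\xi l_1-(1-\xi)l_2+o(1)}a,\qquad\frac{4a\gamma(a)}p=2a^2+2+o(1).$$
Thus $J(p,\xi)\to-(1+2\xi)l_1-(3-2\xi)l_2$. The integral of this limit over $\xi\in(0,1)$ is $3-4\log2$. Since $J\ge0$, Fatou's lemma gives
$$\liminf_{p\to0}\int_0^1J(p,\xi)\,d\xi\ge3-4\log2.$$
The weight in (6) is the $\mathrm{Beta}(3,n-2)$ probability density, which concentrates at $0$ as $n\to\infty$. The claim follows. $\square$

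**Remark 3.** The real comparison also fails for every $k\ge3$. Take $m=n=k+1$ and independent columns. Let $\theta_j$ be a unit normal to the span of all columns but the $j$-th. Then
$$T_k=\|g\|^2-\min_j\langle g,\theta_j\rangle^2,$$
and any independent unit vectors can occur as the $\theta_j$.

Let the $\theta_j$ tend to the directions of $n$ equally spaced lines in a plane. The expected minimum tends to $2\,\mathbf E\sin^2\psi\le\pi^2/(6n^2)$, where $\psi$ is uniform on $[0,\pi/(2n)]$. For orthogonal columns, $|g_j|$ stochastically dominates a uniform variable on $[0,\sqrt{\pi/2}]$. So the expected minimum is at least $\pi/((n+1)(n+2))$, which is larger when $n\ge4$.

Although the exact comparison fails, Theorem 1 still controls real noise.

**Theorem 5.** *Let $\Phi\in\mathbb R^{m\times n}$ be arbitrary and let $g$ be real noise. For all thresholds $\tau_S\in[0,\infty]$,*
$$\mathbf P\big(\|P_Sg\|^2\le2\tau_S\ \text{for all }S\big)\ge\mathbf P\Big(\sum_{i\in S}Z_i\le\tau_S\ \text{for all }S\Big)^{1/2}.\tag{7}$$
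*Moreover, for $1\le k\le n$,*
$$\mathbf E\,T_k(\Phi,g)\le k+2k(H_n-H_k)\le k+2k\log(n/k).\tag{8}$$

*Proof.* Let $v=(g+\mathrm ig')/\sqrt2$. Since $P_S$ is a real matrix,
$$2\|P_Sv\|^2=\|P_Sg\|^2+\|P_Sg'\|^2.$$
So the event on the left of Theorem 1(b) implies the event on the left of (7) for both $g$ and $g'$. Their independence gives (7).

For (8), we may append zero rows and perturb $\Phi$. By Lemma 2 and Fatou's lemma, it suffices to treat independent columns. Let $\hat S$ be the first set, in a fixed order, that attains $T_k(\Phi,g)$. It is independent of $g'$, so $\mathbf E\|P_{\hat S}g'\|^2=k$. By Theorem 2(a),
$$\mathbf E\,T_k(\Phi,g)+k=2\,\mathbf E\|P_{\hat S}v\|^2\le2k(1+H_n-H_k).\qquad\square$$

**Remark 4.** The usual maximal inequality for chi-square variables [4, §2.5] gives
$$\mathbf E\,T_k\le k+2\log\tbinom nk+2\sqrt{k\log\tbinom nk}.$$
Since $\binom nk\ge(n/k)^k$, the bound (8) is smaller for every $k<n$.

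**Remark 5.** Let $n\ge2$ and $0<\alpha<1$. With $\tau_S=\beta|S|$, the right side of (7) is $(1-e^{-\beta})^{n/2}\ge1-ne^{-\beta}/2$. Combine this with the reduction in the proof of Theorem 2. For every real matrix, a penalty of $2\log(n/(2\alpha))$ per column then prefers a superset of the true support with probability at most $\alpha$. This is the penalty $2\log n$ of [7] plus a constant. It needs no $\log\log n$ correction such as the one in [17].

## 3 Computational Complexity and Numerical Results

### 3.1 Computing the Threshold

Calibrating the pair search by simulation requires a pass over all $\binom n2$ pairs for each noise sample, and the work must be repeated for each matrix. Under complex noise, Theorem 2 replaces this by one integral that depends only on $n$.

The two largest of $Z_1,\dots,Z_n$ have joint density $n(n-1)e^{-x-y}(1-e^{-y})^{n-2}$ on $x>y>0$. Put $p=e^{-\tau/2}$ and split according to whether $y>\tau/2$. The maximum over all matrices with $n$ columns is
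$$\max_\Phi\mathbf P\big(T_2(\Phi,v)>\tau\big)=1-(1-p)^n-np(1-p)^{n-1}+n(n-1)p^2\int_p^1\frac{(1-w)^{n-2}}w\,dw.\tag{9}$$

### 3.2 Numerical Values

The following numbers are evaluations of formulas, not simulations. For $\tau=2\log(n/\lambda)$ and $n\to\infty$, the right side of (9) tends to
$$1-(1+\lambda)e^{-\lambda}+\lambda^2\int_\lambda^\infty\frac{e^{-t}}t\,dt.$$
At $\lambda=0.165$ this is about $0.05$. So for large $n$, the threshold $\tau\approx2\log n+3.6$ limits the false alarm probability of the first QOMP iteration to about five percent for every matrix.

At the same threshold, the union bound $\binom n2(1+\tau)e^{-\tau}$ gives about $0.25$ for $n=10^3$ and $0.31$ for $n=10^4$. It diverges as $n\to\infty$.

## 4 Discussions and Future Research

Under complex noise, no choice of columns makes the pair search fit more noise than orthogonal columns do. Under real noise, nearly parallel columns fit more on average, and we have not identified the worst real matrix. For orthogonal columns, $\mathbf E\,T_2=4\log n-2\log\log n+O(1)$. Theorems 4 and 5 therefore place the largest possible excess between $3-4\log2-o(1)$ and $2\log\log n+O(1)$. We expect the excess to stay bounded, but we have no proof.

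Our real counterexamples concern sets of a fixed size. They do not decide whether Theorem 1(b) has an exact real analogue for additive thresholds $\tau_S=\sum_{i\in S}\beta_i$.

One can also observe $q$ independent real noise vectors through the same real matrix and add their energies. For even $q$, orthogonal columns are least favorable, by Theorem 1(b) applied to $\Phi\otimes I_{q/2}$. For $q=1$ they are not. We do not know the answer for odd $q\ge3$.

## 5 Appendix A: Proof of Lemma 3

Write the interval as $[c-h,c+h]$. By symmetry we may assume $c\ge0$. Fixing the Gaussian measure determines $h$ as a smooth positive function of $c$, with $h(0)=a$. Differentiating the constraint gives
$$h'=\frac{\gamma(c-h)-\gamma(c+h)}{\gamma(c-h)+\gamma(c+h)}=\tanh(ch).$$
The left side of the inequality in Lemma 3 is
$$B(c)=2h\big(\gamma(c+h)+\gamma(c-h)\big)=\frac{4h}{\sqrt{2\pi}}\,e^{-(c^2+h^2)/2}\cosh(ch).$$
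Therefore
$$\frac{B'(c)}{B(c)}=\frac{h'}h-c-hh'+(h+ch')\tanh(ch)=\frac{\sinh(ch)\cosh(ch)-ch}{h\cosh^2(ch)}.$$
This is positive for $c>0$. Hence $B(c)>B(0)=4a\gamma(a)$ whenever $c>0$. $\square$

## References

[1] M. Akçakaya and V. Tarokh, Performance bounds on sparse representations using redundant frames, arXiv:cs/0703045.

[2] K. Ball, The complex plank problem, *Bull. London Math. Soc.* 33 (2001).

[3] R. Berman, Bergman kernels and local holomorphic Morse inequalities, *Math. Z.* 248 (2004).

[4] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[5] T. A. Courtade, Convex-order minorants and Gaussian correlation inequalities, arXiv:2612.29273.

[6] J. Fan, Q.-M. Shao and W.-X. Zhou, Are discoveries spurious? Distributions of maximum spurious correlations and their applications, *Ann. Statist.* 46 (2018).

[7] D. P. Foster and E. I. George, The risk inflation criterion for multiple regression, *Ann. Statist.* 22 (1994).

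[8] A. Glazyrin, R. Karasev and A. Polyanskii, Extensions of polynomial plank covering theorems, arXiv:2211.10886.

[9] M.-J. Lai and Z. Shen, A quasi-orthogonal matching pursuit algorithm for compressive sensing, arXiv:2007.09534.

[10] R. Latała and K. Oleszkiewicz, Gaussian measures of dilatations of convex symmetric sets, *Ann. Probab.* 27 (1999).

[11] R. Mulayoff and T. Michaeli, On the minimal overcompleteness allowing universal sparse representation, arXiv:1804.04897.

[12] A. C. Rencher and F. C. Pun, Inflation of $R^2$ in best subset regression, *Technometrics* 22 (1980).

[13] A. Rényi, On the theory of order statistics, *Acta Math. Acad. Sci. Hungar.* 4 (1953).

[14] T. Royen, A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions, *Far East J. Theor. Stat.* 48 (2014).

[15] B. Shiffman and S. Zelditch, Random polynomials with prescribed Newton polytope, *J. Amer. Math. Soc.* 17 (2004).

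[16] Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, *J. Amer. Statist. Assoc.* 62 (1967).

[17] Y. Zhang and X. Shen, Model selection procedure for high-dimensional data, *Stat. Anal. Data Min.* 3 (2010).
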